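# CAUSAL AND EXACTLY BALANCED EXPERT ROUTING WITH FEW PARALLEL SCANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture-of-experts router should be causal, should balance the experts on each sequence, and should process a known sequence in parallel. We show that all three are possible at a small cost in routing score, with no statistical assumption on the scores. Consider one layer with $T$ tokens, $E$ experts, scores in $[0,1]$, $k\le E/2$ experts per token, and an integer quota $kT/E\ge(\ln E)^2$. Our randomized router uses $R+3$ parallel prefix scans and always meets every quota exactly. On every input, its expected score per assignment falls short of the non-causal optimum balanced on windows of length $w\ge E/k$ by at most
$$\mathcal O\big(\sqrt{w/T}+\log(E/k)/R\big).$$
For even $E$ and $w$, no causal, exactly balanced router improves the first term. Constant accuracy takes $\mathcal O(\log(E/k))$ scans, whereas routers that freeze their prices between updates need $\Omega(E/k)$ updates. We also compare causal and non-causal routing under the *same* window. Averaged over $J$ dyadic window lengths, the optimal worst-case gap is $\Theta(\log J/J)$ for even $E$, and $\mathcal O(J\log(E/k))$ scans attain it. The upper bounds extend to a variable number of experts per token, with a factor that depends on the guardrails.

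## 1 INTRODUCTION AND CONTRIBUTION

A mixture-of-experts (MoE) layer sends each token to a few experts, chosen from learned affinity scores (Shazeer et al., 2017). An autoregressive model places three demands on this choice. It must be *causal*, because later tokens do not exist at decoding time. It should be *balanced*, because experts have fixed buffers. It should also be *parallel* along the sequence, because training and prefill process all positions together.

The standard score-driven rules each give up one demand. Expert Choice (Zhou et al., 2022) and BASE Layers (Lewis et al., 2021) read future tokens. Rules that hold their biases or thresholds fixed during a sequence (Wang et al., 2024; Sun et al., 2026) need not balance that sequence. Updating the biases after every token creates a chain of $T$ dependent steps.

The stochastic online linear programming (SOLP) framework of Anonymous (2026) runs into this conflict directly. It trains with one price update per batch, in part to avoid a sequential pass over tokens, and at inference it switches to token-level rules such as `Sequence-OLP`. For stationary scores it bounds score shortfall and constraint violation by $\mathcal O(1/\sqrt U)$ after $U$ sequential updates, with a constant at least linear in $E/k$. For adversarial scores it gives an impossibility result.

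We show that neither the sequential pass nor stationarity is needed. We treat one layer with scores in $[0,1]$, a target of $k\le E/2$ experts per token, and an integer quota of at least $(\ln E)^2$ tokens per expert. Our router, `Scan-OLP`, has four main properties, stated here for fixed cardinality.

- **Token-level prices from few scans** (Section 4, Theorem 2). Each round applies a softmax-like map to every token and a scalar gated scan to every expert. After $R$ rounds, the prices approximate those of implicit token-by-token dual descent, with squared error decaying as $1/R$.
- **Exact balance on every input** (Theorem 1). Every token receives $k$ distinct experts and every expert receives exactly its quota. The expected shortfall per assignment against the non-causal optimum for windows of length $w\ge E/k$ is $\mathcal O(\sqrt{w/T}+\log(E/k)/R)$. For i.i.d. scores, the bound with $w=E/k$ holds against the full hindsight optimum.
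- **The price of causality at a typical window length** (Theorem 3). An adversary can defeat causal routing at any one window length, but one sequence cannot do so at most lengths. The average gap over $J$ dyadic lengths is $\mathcal O(\log J/J)$. This is optimal for even $E$.
- **An exponential separation from lazy updates** (Proposition 5). When $k$ divides $E$, freezing the routing rule between updates requires $\Omega(E/k)$ updates for constant accuracy, however long the sequence is. For long sequences, $\mathcal O(\log(E/k))$ scans suffice.

We next describe the earlier work on which these results build.

**Prices and window benchmarks.** Dual descent is a standard method for online allocation (Balseiro et al., 2023), and Han & Zhong (2025) analyze loss-free expert balancing in these terms. Comparators that are feasible on short windows appear in Neely (2010) and Liakopoulos et al. (2019). Braverman et al. (2025) obtain a $\sqrt{wT}$ term against such a benchmark with sequential dual updates. That benchmark and rate are therefore not new. Our contribution is to attain the rate in few parallel rounds, with exact balance.

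**Parallel evaluation of recurrences.** Newton-type methods evaluate a nonlinear recurrence by repeated linear scans (Lim et al., 2024). The fast guarantees of Gonzalez et al. (2025) concern smooth systems that forget perturbations. Price dynamics are nonsmooth and need not forget. Within MoE routing, PMR (Wang et al., 2026) corrects a stateful router using two parallel passes and prefix accumulation inside each block of tokens. We know of no earlier scan-based causal router with exact balance and a worst-case score guarantee that vanishes with the number of scans and the window ratio.

**The optimization foundation.** We use the area-convex regularizer of Sherman (2017), in the form given by Jambulapati et al. (2019), together with the multiplicative stability idea from that work. For offline optimal transport, this approach takes $\mathcal O(\varepsilon^{-1}\log(\text{dimension}))$ iterations (Jambulapati & Tian, 2023). We obtain the same form of bound while every decision is denied access to the future. Our extrapolation step follows Chambolle & Pock (2011). Viewing a trajectory as the solution of one monotone inclusion is classical (Brézis, 1973), and stacking online learners is familiar from online boosting (Beygelzimer et al., 2015). Averaging over scales to remove distributional assumptions comes from selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

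## 2 The Routing Model and Parallel Scans

**Assignments.** Token $t\in[T]$ has scores $c_t\in[0,1]^E$. The target number of experts per token is $k\in(0,E/2]$. Put
$$\rho=k/E,\qquad n=\rho T,\qquad \ell=1+\ln(E/k).$$
Except in Section 6, we assume that the quota $n$ is an integer with $n\ge(\ln E)^2$. Integer guardrails $0\le k_{\min}\le k\le k_{\max}\le E$ define
$$\mathcal P=\{x\in[0,1]^E:\ k_{\min}\le\|x\|_1\le k_{\max}\}.$$
An *assignment* is a sequence $z_1,\dots,z_T\in\mathcal P\cap\{0,1\}^E$. It is *balanced* if $\sum_t z_t=n\mathbf 1$. A router is *causal* if $z_t$ depends only on $c_1,\dots,c_t$ and its own randomness. The horizon $T$ is known.

There are two cases for the guardrails.

- *Fixed cardinality:* $k_{\min}=k=k_{\max}$. We set $\kappa=1$.
- *Variable cardinality:* $k_{\min}<k<k_{\max}$. We set $\kappa=k/\min\{k-k_{\min},\,k_{\max}-k\}\ge1$.

If $k$ equals just one guardrail, balance forces fixed cardinality, so no other case is needed. The guardrails $[0,E]$ of Expert Choice give $\kappa=1$. The guardrails $[2,8]$ with $k=4$, used in the SOLP experiments, give $\kappa=2$.

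For arrays indexed by $(t,e)$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_1$ sum over both indices. Products and scalar functions act entrywise, and a scalar stands for a constant array. We write $(D\lambda)_t=\lambda_t-\lambda_{t-1}$, with $\lambda_0=0$.

**Scans.** A *scan* evaluates $\mathcal O(E)$ separate scalar recurrences
$$a_t=\operatorname{clip}(\alpha_ta_{t-1}+\beta_t,\ \mathrm{lo},\ \mathrm{hi}),\qquad \alpha_t>0,$$
whose coefficients are already known. Prefix sums are a special case. An increasing affine map of a clipped value is again a clipped affine map, and two clips compose to one. Compositions are therefore described by four numbers, and a scan takes depth $\mathcal O(\log T)$ and work $\mathcal O(TE)$ (Ladner & Fischer, 1980). We count real arithmetic, exponentials and random draws at unit cost.

## 3 Benchmarks and Taxonomy of Routing Methods

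Let $w$ divide $T$, and split the sequence into consecutive blocks of length $w$. Define
$$\mathrm{OPT}_w(c)=\max\Big\{\langle c,y\rangle:\ y_t\in\mathcal P,\ \ \sum_{t\in I}y_t=\rho w\mathbf 1\ \text{ for every block } I\Big\}.$$
This benchmark sees the whole sequence. With the corresponding guardrails, it is at least the score of BASE Layers or Expert Choice run on groups of $w$ tokens. The full hindsight optimum is $\mathrm{OPT}_T$.

Table 1: Routing methods on one sequence.

| Method | Causal | Balance on the sequence | Dependent stages |
|---|---|---|---|
| Fixed biases or thresholds | yes | not guaranteed | 1 |
| Expert Choice, BASE Layers | no | exact | one offline solve |
| SOLP with $U$ price updates | yes | approximate | $U$ |
| `Sequence-OLP` | yes | approximate | $T$ |
| `Scan-OLP` | yes | exact | $R+3$ scans |

## 4 The Price Trajectory and the Scan-OLP Algorithm

**The sequential reference.** Implicit dual descent with step $\eta>0$ starts from $\lambda_0^\star=0$ and sets
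$$x^\star_t\in\arg\max_{x\in\mathcal P}\langle c_t-\lambda^\star_t,x\rangle,\qquad \lambda^\star_t=\lambda^\star_{t-1}+\eta(x^\star_t-\rho).\tag{1}$$
The first condition couples the experts at one token. The second couples the tokens at one expert, and only forward in time. We treat (1) as one system for the whole trajectory and alternate between its two halves. Every iterate is then causal, however early we stop. The analysis rests on the monotonicity of the time difference: on every prefix $[\tau]$,
$$\langle D\lambda,\lambda\rangle=\tfrac12\|\lambda_\tau\|_2^2+\tfrac12\sum_{t\le\tau}\|(D\lambda)_t\|_2^2\ \ge\ \tfrac12\|\lambda_\tau\|_2^2.\tag{2}$$

**The fractional router.** Let $\mathrm{KL}(a\|b)=\sum(a\ln(a/b)-a+b)$. For a positive vector $v$, the minimizer of $\mathrm{KL}(x\|v)$ over $x\in\mathcal P$ is $\Pi(v)=\min(1,\alpha v)$. Here $\alpha=1$ if that point respects the guardrails. Otherwise $\alpha$ makes the violated guardrail tight, and it is found by sorting. For top-1 routing, $\Pi$ is ordinary normalization. Put $\phi(a)=a+a^2/2$.

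> **Algorithm 1.** Start from $x^0=\rho$ and $\lambda^0=\lambda^{-1}=0$. For $r=1,\dots,R$:
>
> *Token step.* With $g^r=c-\lambda^{r-1}-\phi(\lambda^{r-1})+\phi(\lambda^{r-2})$, set
> $$x^r_t=\Pi\big(x^{r-1}_t\exp(g^r_t/256)\big)\quad\text{for all } t.\tag{3}$$
> *Expert scan.* With $\lambda^r_0=0$, set
> $$\lambda^r_t=\operatorname{clip}\left(\frac{\lambda^r_{t-1}+\eta\,(x^r_t-\rho+x^{r-1}_t\lambda^{r-1}_t)}{1+\eta x^r_t},\ -4,\ 4\right).\tag{4}$$
> Return $\bar x=\frac1R\sum_{r=1}^Rx^r$ and $\bar\lambda=\frac1R\sum_{r=1}^R\lambda^r$.

The gate $1/(1+\eta x^r_t)$ and the quadratic part of $\phi$ come from the area-convex regularizer $\sum(256\,x\ln x+x\lambda^2/2)$. It weights each price by the routing mass on that entry. This is why the error per assignment grows only with $\ln(E/k)$.

**Rounding to exact balance.** Consider an assignment of the first $\tau$ tokens, and let $b_e$ be $n$ minus the load of expert $e$. Call this prefix *completable* if
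$$0\le b_e\le T-\tau\ \ \text{for all }e,\qquad k_{\min}(T-\tau)\le\sum_eb_e\le k_{\max}(T-\tau).\tag{5}$$
These conditions are necessary for a balanced extension. They are also sufficient, by the wrap-around rule of McNaughton (1959): list the experts in order, repeating expert $e$ a total of $b_e$ times, and deal the list cyclically to the remaining tokens. No token receives an expert twice, and the token counts differ by at most one. In particular, the empty prefix is completable, and so is every prefix of a completable prefix.

> **Algorithm 2** (tolerance $\delta$). Let $h=\lceil12\kappa\delta n\rceil$. If $h>n/2$, return the wrap-around completion of the empty prefix. Otherwise put $n'=n-h$ and $T'=T-\lceil h/\rho\rceil$.
>
> 1. *Sample.* Using fresh randomness, draw $s_t\in\{0,1\}^E$ with mean $\bar x_t$ and with $\|s_t\|_1$ equal to the floor or ceiling of $\|\bar x_t\|_1$. Systematic sampling does this (Madow, 1949).
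> 2. *Repair experts.* In the first $T'$ entries of each expert's column of $s$, flip every one after its $n'$-th one, and every zero after its $(T'-n')$-th zero. Call the result $s'$.
> 3. *Repair tokens.* If $s'_t$ violates a guardrail, remove uniformly random selected experts, or add uniformly random unselected experts, until it meets that guardrail. Call the result $s''_t$.
> 4. *Complete.* Output $z_t=s''_t$ as long as $t\le T'$ and $s''_1,\dots,s''_t$ is completable. From the first failure onward, follow the wrap-around completion of the accepted prefix.

Each step is causal, and the output is always balanced. Three scans suffice. The first computes the column counts of $s$. The second computes those of $s''$, from which each token learns whether it is accepted. The third gives the remaining tokens the length and loads of the accepted prefix.

**Parameters.** `Scan-OLP` takes an integer $R\ge1$ and a number $d\in[1,n]$. It runs Algorithms 1 and 2 with
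$$\eta=\frac1{\sqrt{nd}},\qquad \varepsilon=\sqrt{\frac dn}+\frac\ell R,\qquad\delta=768\,\varepsilon.$$

## 5 Theoretical Guarantees

**Theorem 1 (Causal, balanced and parallel routing).** *In the setting of Section 2, `Scan-OLP` is causal and returns a balanced assignment $z$ with probability one. It uses $R+3$ scans, depth $\mathcal O(R\log(TE))$ and work $\mathcal O(RTE\log E)$. There is an absolute constant $C$ such that the following hold.*

*(i) (Arbitrary scores.) Let $w\ge E/k$ divide $T$, and take $d=\rho w$. For any scores, including scores that depend on earlier routing decisions,*
$$\frac{\mathbb E[\mathrm{OPT}_w(c)-\langle c,z\rangle]}{kT}\le C\kappa\left(\sqrt{\frac wT}+\frac\ell R\right).$$

*(ii) (Stochastic scores.) Let $d$ be an integer. Suppose the $c_t$ are identically distributed and each $c_t$ is independent of $(c_1,\dots,c_{t-d})$. Then*
$$\frac{\mathbb E[\mathrm{OPT}_T(c)-\langle c,z\rangle]}{kT}\le C\kappa\left(\sqrt{\frac{dE}{kT}}+\frac\ell R\right).$$

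The main step is a deterministic statement about Algorithm 1.

**Theorem 2 (Tracking sequential dual descent).** *Let $\eta\ge1/n$ and $c\in[0,1]^{T\times E}$.*

*(a) For every $\tau\le T$,*
$$\frac{\|\bar\lambda_\tau-\lambda^\star_\tau\|_2^2}{2\eta}+\Big\|\sum_{t\le\tau}(\bar x_t-\rho)-\frac{\bar\lambda_\tau}\eta\Big\|_1\le\frac{768\,\ell\,kT}{R}.$$

*(b) For every $y\in\mathcal P^T$,*
$$\langle c,y-\bar x\rangle\le\langle\bar\lambda,y-\rho\rangle+\frac{256}R\big(\|y\|_1\ln(E/k)+kT\big).$$

*(c) The prices move slowly: $\|D\bar\lambda\|_1\le\eta\,(13\|\bar x\|_1+kT)$.*

**Comparing at the same window length.** Theorem 1(i) gives the benchmark a shorter window than the router. At a prescribed length this cannot be avoided (Proposition 4 with $w=T$). At most lengths it can.

Let $T_0$ be an integer such that $\rho T_0$ is an integer of size at least $(\ln E)^2$. Put $T_j=2^jT_0$, and consider a sequence $c$ of length $H=T_J$. For each $j\in[J]$, let $z^{(j)}$ be the output of a causal router that is always balanced on every block of length $T_j$. Define
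$$\mathrm{Gap}_j(c)=\frac{\mathrm{OPT}_{T_j}(c)-\mathbb E\langle c,z^{(j)}\rangle}{kH}\ \ge 0.$$

**Theorem 3 (The price of causality at a typical window length).** *There are such routers, each using at most $\lceil\ell J\rceil+3$ scans, for which every fixed sequence $c$ satisfies*
$$\frac1J\sum_{j=1}^J\mathrm{Gap}_j(c)\le\frac{2\log_2J+1+2C\kappa}{J}.$$
*Conversely, suppose that cardinality is fixed, $E$ is even, and $J$ exceeds an absolute constant. For any such routers, regardless of their computational cost, some sequence makes this average at least $(\log_2J)/(16J)$.*

**Discussion of the theoretical guarantees.** For fixed accuracy, the number of scans in Theorem 1 does not depend on $T$. The same router also runs one token at a time, keeping $\mathcal O(RE)$ numbers of state and doing $\mathcal O(RE\log E)$ work per token. Given the same scores and random draws, it makes the same decisions in both modes. Training and decoding can therefore share one rule.

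Part (i) assumes nothing about how the scores arise. It applies to each layer of a network, with the benchmark evaluated on the scores that the layer actually receives. To balance a whole batch, order its tokens by position and then by sequence.

All proofs are in Appendices A–D.

## 6 Lower Bounds

The first term of Theorem 1(i) is a cost of causality and does not come from parallelism.

**Proposition 4 (All causal routers).** *Let $E$ and $w$ be even, let $w$ divide $T$, and let $n$ be an integer. For any guardrails, there is a distribution of scores on which every causal, always balanced router has*
$$\mathbb E[\mathrm{OPT}_w(c)-\langle c,z\rangle]\ge\frac{kT}{16}\sqrt{\frac wT}.$$

The usual way to shorten the sequential chain is to update prices less often. A *$U$-batch router* splits the positions in advance into $U$ intervals. Its decision at $t$ may be any function of $t$, $c_t$, the scores in earlier intervals, and a random seed. This class contains the lazy SOLP update, with any step sizes.

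**Proposition 5 (Lazy updates).** *Let $k$ be an integer dividing $E$, and let $E/k$ divide $T$. For any guardrails and any $U$-batch router with $U\le E/(16k)$, there is a distribution of scores on which*
$$\mathbb E[\mathrm{OPT}_{E/k}(c)-\langle c,z\rangle]+2\,\mathbb E\Big\|\sum_tz_t-n\mathbf 1\Big\|_1\ge\frac{kT}2.$$

For `Scan-OLP`, the left side is at most $C\kappa(n^{-1/2}+\ell/R)\,kT$ once $n\ge(\ln E)^2$.

Finally, one should not expect to reproduce the explicit token-level rule decision for decision. The class CC of problems reducible to evaluating comparator circuits is conjectured not to lie in NC (Mayr & Subramanian, 1992; Cook et al., 2014).

**Proposition 6 (Exact simulation).** *Let $\eta\in(0,1]$ be rational. Consider the top-1 rule that selects $\arg\max_e(c_{t,e}-\lambda_{t-1,e})$ and sets $\lambda_t=\lambda_{t-1}+\eta(z_t-\rho)$, with $\lambda_0=0$. When $T$, $E$ and $c$ are inputs, deciding whether a given token is sent to a given expert is CC-hard.*

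## 7 Conclusion

Token-level prices can be approximated without a token-by-token computation. In the setting of Section 2, a few scans give a causal, exactly balanced router with a score guarantee on every sequence. For fixed cardinality and even $E$, its dependence on the window ratio and its gap at a typical window length are optimal up to constants.

We do not prove that the $\ell/R$ term is optimal. Our proof gives $C=25{,}000$, so the bounds establish rates and say nothing numerically at the sizes of the SOLP experiments. The guarantees concern affinity, not language-model loss, and they do not cover a budget pooled across layers. Whether a causal router can reach accuracy $\varepsilon$ with polynomial work and depth polylogarithmic in $T$, $E$ and $1/\varepsilon$ remains open.

## Reproducibility statement

The paper reports no experiments. The appendices prove every theorem and proposition. Proposition 6 relies on one published completeness theorem, which is stated where it is used.

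## A Analysis of the Fractional Router

**Lemma 7 (Bounded reference prices).** *System (1) has a solution. Its prices lie in $[-2,3]$, and their mean over the experts lies in $[-1,2]$.*

*Proof.* Let $x^\star_t$ maximize $\langle c_t-\lambda^\star_{t-1},x\rangle-\frac\eta2\|x-\rho\|_2^2$ over $\mathcal P$. The first-order optimality condition is exactly (1).

Suppose $t$ is the first time at which $\lambda^\star_{t,e}-\lambda^\star_{t,e'}>1$. Then $e$ has a strictly smaller adjusted score than $e'$. Since $\mathcal P$ is invariant under swapping coordinates, $x^\star_{t,e}\le x^\star_{t,e'}$. The difference was therefore at least as large at time $t-1$, a contradiction. So any two prices differ by at most $1$.

If the mean price exceeds $2$, all adjusted scores are negative. Then $\|x_t^\star\|_1=k_{\min}\le k$, so the mean did not increase at this step. If the mean is below $-1$, all adjusted scores are positive. Then $\|x^\star_t\|_1=k_{\max}\ge k$, so the mean did not decrease. Neither event can therefore occur for a first time. ∎

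**Lemma 8 (Stability).** *Entrywise, $\frac12x^{r-1}\le x^r\le2x^{r-1}$.*

*Proof.* Since $\phi([-4,4])=[-\frac12,12]$, we have $|g^r|/256\le\theta:=17.5/256$. Put $v=x_t^{r-1}\exp(g_t^r/256)$. The function $\alpha\mapsto\|\min(1,\alpha v)\|_1$ is continuous and nondecreasing. It is at most $\|x_t^{r-1}\|_1\le k_{\max}$ at $\alpha=\exp(-\theta)$, and at least $\|x_t^{r-1}\|_1\ge k_{\min}$ at $\alpha=\exp(\theta)$. The multiplier in $\Pi(v)$ can thus be taken between these two values. Each entry changes by a factor of at most $\exp(2\theta)<2$. ∎

Fix $\tau\le T$ and restrict all arrays to $[\tau]\times[E]$. For $y\in\mathcal P^\tau$ and $u\in[-4,4]^{\tau\times E}$, define
$$G_r(y,u)=\langle\lambda^r-c,\ x^r-y\rangle+\langle\rho-x^r+D\lambda^r/\eta,\ \lambda^r-u\rangle.$$

**Lemma 9 (The total gap is bounded independently of $R$).**
$$\sum_{r=1}^RG_r(y,u)\le256\big(\|y\|_1\ln(1/\rho)+k\tau\big).$$

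*Proof.* **Step 1: one round.** First-order optimality of the projection (3) gives
$$\langle-g^r,x^r-y\rangle\le256\big[\mathrm{KL}(y\|x^{r-1})-\mathrm{KL}(y\|x^r)-\mathrm{KL}(x^r\|x^{r-1})\big].\tag{6}$$
The clip in (4) is a projection onto $[-4,4]$. Multiplying its optimality condition by $(1+\eta x^r)/\eta$ gives, entrywise,
$$\big(\rho-x^r+D\lambda^r/\eta+x^r\lambda^r-x^{r-1}\lambda^{r-1}\big)(\lambda^r-u)\le0.\tag{7}$$
Put $\Delta^r=\lambda^r-\lambda^{r-1}$, so that $\Delta^0=0$. By the definition of $g^r$,
$$\lambda^r-c=-g^r+(\Delta^r-\Delta^{r-1})-\tfrac12\big((\lambda^{r-1})^2-(\lambda^{r-2})^2\big).$$

**Step 2: summation by parts.** From now on, fix one entry $(t,e)$ and let the symbols denote scalars. Write $K_r=\mathrm{KL}(x^r\|x^{r-1})$. By (6) and (7), $\sum_rG_r$ is at most the sum over entries of
$$256\Big[\mathrm{KL}(y\|\rho)-\mathrm{KL}(y\|x^R)-\sum_{r}K_r\Big]+S_1+S_2+S_3.\tag{8}$$
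All sums run over $r=1,\dots,R$. With the convention $x^{R+1}:=y$, the last three terms are
$$\begin{aligned}
S_1&=\sum_r(\Delta^r-\Delta^{r-1})(x^r-y)=\sum_r\Delta^r(x^r-x^{r+1}),\\
S_2&=-\tfrac12\sum_r\big((\lambda^{r-1})^2-(\lambda^{r-2})^2\big)(x^r-y)=\tfrac12y(\lambda^R)^2-\sum_r\big(\lambda^{r-1}\Delta^r+\tfrac12(\Delta^r)^2\big)x^{r+1},\\
S_3&=-\sum_r(x^r\lambda^r-x^{r-1}\lambda^{r-1})(\lambda^r-u)=x^R\lambda^R(u-\lambda^R)+\sum_rx^{r-1}\lambda^{r-1}\Delta^r.
\end{aligned}$$
Since $|\lambda^R|\le4$ and $\lambda^R(u-\lambda^R)\le u^2/4\le4$, their sum is at most $8y+4x^R+\sum_rB_r$, where
$$B_r=\Delta^r\big[x^r-x^{r+1}+\lambda^{r-1}(x^{r-1}-x^{r+1})\big]-\tfrac12x^{r+1}(\Delta^r)^2.$$

**Step 3: interior terms.** Let $r<R$. The bracket has absolute value at most $5|x^{r+1}-x^r|+4|x^r-x^{r-1}|$. Maximizing over $\Delta^r$ gives
$$B_r\le\frac{25(x^{r+1}-x^r)^2+16(x^r-x^{r-1})^2}{x^{r+1}}.$$
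Taylor's theorem gives $(a-b)^2\le2\max(a,b)\,\mathrm{KL}(a\|b)$. With Lemma 8, this yields $B_r\le100K_{r+1}+128K_r$. Hence $\sum_{r<R}B_r\le228\sum_rK_r$, which the term $-256\sum_rK_r$ in (8) absorbs.

**Step 4: boundary terms.** Since $|\Delta^R|\le8$ and $x^{R-1}\le2x^R$, we have $B_R\le72x^R+40y$. Also
$$\mathrm{KL}(y\|x^R)=\mathrm{KL}(y\|x^R/2)+x^R/2-y\ln2\ \ge\ x^R/2-y\ln2.$$
Therefore $8y+4x^R+B_R-256\,\mathrm{KL}(y\|x^R)\le226y$. Finally, $y\le1$ gives $\mathrm{KL}(y\|\rho)\le y\ln(1/\rho)-y+\rho$. So (8) is at most $256(y\ln(1/\rho)+\rho)$. Summing over the entries proves the lemma. ∎

**Proof of Theorem 2.** (a) Let $\sigma\in[-1,1]^E$. Take $y=x^\star$ and $u_t=\lambda^\star_t+\sigma$, which is allowed by Lemma 7. Using $\rho=x^\star-D\lambda^\star/\eta$,
$$G_r=\langle c-\lambda^\star,x^\star-x^r\rangle+\frac{\langle D(\lambda^r-\lambda^\star),\lambda^r-\lambda^\star\rangle}\eta+\Big\langle\sigma,\ \sum_{t\le\tau}(x_t^r-\rho)-\frac{\lambda^r_\tau}\eta\Big\rangle.$$
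The first term is nonnegative by (1). The second is at least $\|\lambda_\tau^r-\lambda_\tau^\star\|_2^2/(2\eta)$ by (2). On the prefix, Lemma 7 gives $\|x^\star\|_1\le k\tau+2E/\eta\le3kT$, so Lemma 9 gives $\sum_rG_r\le768\,\ell kT$. Now average over $r$, use convexity of the squared norm, and maximize over $\sigma$.

(b) Take $\tau=T$ and $u=0$. By (2), $G_r(y,0)\ge\langle c,y-x^r\rangle-\langle\lambda^r,y-\rho\rangle$. Average over $r$ and apply Lemma 9.

(c) Take $u_t=\lambda^r_{t-1}$ in (7). With Lemma 8, this gives entrywise
$$|D\lambda^r|\le\eta\,|x^r-\rho+x^{r-1}\lambda^{r-1}-x^r\lambda^r|\le\eta(13x^r+\rho).$$
Average over $r$ and sum over the entries. ∎

## B Analysis of the Rounding Step

**Lemma 10.** *Let $n^{-1/2}\le\delta\le1$ and $V=\delta kT$. Suppose that $c_t$ and $\bar x_t\in\mathcal P$ are determined before the random draws at time $t$, and that always $\|\sum_{i\le t}(\bar x_i-\rho)\|_1\le V$ for all $t$. Then Algorithm 2 satisfies $\mathbb E\langle c,\bar x-z\rangle\le32\kappa V$.*

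*Proof.* We have $\delta n\ge\sqrt n\ge\max(1,\ln E)$. Hence $V=\delta nE\ge E$ and $h\le13\kappa\delta n$. If $h>n/2$, then $1<26\kappa\delta$, and the loss is at most $\|\bar x\|_1\le kT+V\le27\kappa V$. So assume $h\le n/2$. Then $n'-\rho<\rho T'\le n'$ and $n'\le T'$.

**Step 1: sampling noise.** Put $M_e=\max_t|\sum_{i\le t}(s_{i,e}-\bar x_{i,e})|$ and $Z=\sum_eM_e^2/(4\rho V)$. Doob's inequality gives $\mathbb E\sum_eM_e^2\le4\,\mathbb E\|\bar x\|_1\le8kT$. Since $\delta^2n\ge1$,
$$\mathbb E\sum_eM_e\le\sqrt{8EkT}\le3V,\qquad\mathbb EZ\le\frac2{\rho\delta}\le2\delta T.\tag{9}$$
Let $t_0=\max(0,\,T'-\lceil\kappa Z\rceil)$. This random time is used only in the analysis. We show that $s''_1,\dots,s''_{t_0}$ is completable with probability at least $1-2\delta$. This is automatic when $t_0=0$, so the statements about $t_0$ in Steps 2 and 4 assume $t_0>0$.

**Step 2: few flips occur by time $t_0$.** Let $N_{t,e}=\sum_{i\le t}s_{i,e}$ and $q_{t,e}=N_{t,e}-\rho t$. The number of flips through time $t\le T'$ is
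$$F_t=\sum_e\Big([N_{t,e}-n']_++[t-N_{t,e}-T'+n']_+\Big).$$
The two arguments sum to $t-T'\le0$, so at most one is positive. It follows that every column prefix of $s'$ has at most $n'$ ones and at most $T'-n'$ zeros.

Since $\rho\le\frac12$, each argument is at most $|q_{t,e}|+1-\rho(T'-t)$. Therefore
$$F_t\le V+E+\sum_e[M_e-\rho(T'-t)]_+.$$
Put $a=\rho(T'-t_0)/\kappa\ge\rho Z$. The inequality $[M-a]_+\le M^2/(4a)$ gives $\sum_e[M_e-a]_+\le V$, which also holds trivially if $Z=0$. Consequently
$$F_{t_0}\le3V,\qquad\sum_eM_e\le V+k(T'-t_0)/\kappa.\tag{10}$$

**Step 3: token repairs are spread out.** Let $f_t=F_t-F_{t-1}$. Since $s_t$ respects the guardrails, the repair of token $t$ changes at most $f_t$ entries. Given everything before this repair, it adds a given expert with probability at most $2f_t/E$, and removes it with probability at most $f_t/k$.

Let $A^+_e$ and $A^-_e$ count the additions and removals of expert $e$ at times with $F_t\le3V$. This condition is known before the repair at time $t$. The conditional probabilities sum to at most $6\delta n$ for additions and $3\delta T$ for removals.

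An indicator $I$ of conditional mean $p$ satisfies $\mathbb E[2^I\mid\text{past}]\le\exp(p)$. The resulting supermartingales give $\mathbb E2^{A_e^+}\le\exp(6\delta n)$ and $\mathbb E2^{A_e^-}\le\exp(3\delta T)$. By Markov's inequality and $T\ge2n$, the event
$$\mathcal G=\{A_e^+\le12\delta n\ \text{ and }\ A^-_e\le6\delta T\ \text{ for all }e\}$$
fails with probability at most $2E\exp(-2\delta n)\le2\exp(-\delta n)\le2/(\delta n)\le2\delta$.

**Step 4: completability on $\mathcal G$.** At time $t_0$, each load under $s'$ lies in $[n'-(T'-t_0),\,n']$. By (10), the counts $A^\pm_e$ include all token repairs through $t_0$. The residual quotas under $s''$ therefore satisfy
$$0\le h-12\delta n\le b_e\le h+6\delta T+(T'-t_0)\le T-t_0.$$
The last inequality holds because $h$ and $6\delta T$ are each at most $h/(2\rho)$.

The condition on $\sum_eb_e$ in (5) is automatic for fixed cardinality. For variable cardinality, $\|s''_t\|_1$ is $\|s'_t\|_1$ clipped to the guardrails, so it differs from $\|s_t\|_1$ by at most $f_t$. By (10) and $T-T'\ge12\kappa\delta T$,
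$$\Big|\sum_eb_e-k(T-t_0)\Big|\le V+\sum_eM_e+F_{t_0}\le5V+\frac k\kappa(T'-t_0)\le\frac k\kappa(T-t_0).$$
The definition of $\kappa$ now gives (5). Thus, on $\mathcal G$, we have $z_t=s_t''$ for all $t\le t_0$.

**Step 5: the loss.** The quantity $\langle c,s-z\rangle$ is at most the number of entries with $s=1$ and $z=0$. On $\mathcal G$, at most $2F_{t_0}\le6V$ of these occur through $t_0$, and at most $k(T-t_0)+2V+2\sum_eM_e$ occur later. Off $\mathcal G$, there are at most $kT+V+\sum_eM_e$ in total. In both cases,
$$\langle c,s-z\rangle\le k(T-t_0)+8V+2\sum_eM_e+kT\,\mathbb 1[\mathcal G^c].$$
Moreover $T-t_0\le13\kappa\delta T+\kappa Z+2$, and $2\le\delta T$. By (9), the expected loss is at most $(15\kappa+17)V\le32\kappa V$. Finally, $\mathbb E\langle c,\bar x-s\rangle=0$. ∎

## C Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Section 4 established causality, balance and the number of scans. Between scans, each token performs $\mathcal O(1)$ sorts and prefix sums on $E$ numbers, which gives the depth and work bounds.

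We take $C=25{,}000$. If $\delta>1$, both score bounds are trivial, because every benchmark is at most $kT$. So assume $\delta\le1$. Since $d\le n$, we have $\eta\ge1/n$. Also $E/\eta=kT\sqrt{d/n}$, so Theorem 2(a) gives, for every $\tau$,
$$\Big\|\sum_{t\le\tau}(\bar x_t-\rho)\Big\|_1\le\frac{4E}\eta+\frac{768\,\ell kT}R\le\delta kT.$$
By Lemma 10, rounding loses at most $32\cdot768\,\kappa\varepsilon kT$ in expectation. In addition $\|\bar x\|_1\le2kT$, so Theorem 2(c) gives
$$d\,\|D\bar\lambda\|_1\le27\,kT\sqrt{d/n}.\tag{11}$$
It remains to show that $\bar x$ has expected shortfall at most $256\,\varepsilon kT$.

(i) Let $y$ attain $\mathrm{OPT}_w$ for the realized scores, and put $Q_t=\sum_{i\le t}(y_i-\rho)$. Block balance gives $\|Q_t\|_\infty\le\rho w=d$, $Q_T=0$ and $\|y\|_1=kT$. Summation by parts gives
$$\langle\bar\lambda,y-\rho\rangle=-\sum_t\langle(D\bar\lambda)_t,Q_{t-1}\rangle\le d\,\|D\bar\lambda\|_1.$$
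Now apply Theorem 2(b) and (11). This bound holds for each realization, so it covers adaptive scores.

(ii) Let $\hat y$ be a measurable optimizer for $\mathrm{OPT}_T$, and let $I$ be uniform on $[T]$ and independent of the scores. Define $\pi(a)=\mathbb E[\hat y_I\mid c_I=a]\in\mathcal P$ and $y_t=\pi(c_t)$. Since $c_I$ and $c_t$ have the same law, $\mathbb Ey_t=\rho\mathbf 1$ and $\mathbb E\langle c,y\rangle=\mathbb E\,\mathrm{OPT}_T$.

Set $\bar\lambda_t=0$ for $t\le0$. Algorithm 1 is deterministic and causal, so $\bar\lambda_{t-d}$ is independent of $y_t$. Hence
$$\mathbb E\langle\bar\lambda,y-\rho\rangle=\sum_t\mathbb E\langle\bar\lambda_t-\bar\lambda_{t-d},\ y_t-\rho\rangle\le d\,\mathbb E\|D\bar\lambda\|_1.$$
Take expectations in Theorem 2(b), and use (11) and $\mathbb E\|y\|_1=kT$. ∎

**Proof of Theorem 3.** *Upper bound.* Put $o_j=\mathrm{OPT}_{T_j}(c)/(kH)\in[0,1]$ for $j\ge0$, and $o_j=0$ for $j<0$. Let $m=\lceil2\log_2J\rceil$ and $R=\lceil\ell J\rceil$.

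For $j\ge m$, run `Scan-OLP` on all blocks of length $T_j$ in parallel, with $w=T_{j-m}$. For $j<m$, use a fixed balanced assignment. In both cases,
$$\mathrm{Gap}_j\le o_j-o_{j-m}+2C\kappa/J.$$
The differences telescope to at most $m$, which proves the bound.

*Lower bound.* Let $m=\lfloor\frac12\log_2J\rfloor$ and $p=\lfloor(J-1)/m\rfloor$. Address the dyadic subintervals of $[H]$ by binary strings, with $1$ denoting a right half. Call an interval *marked* if its address consists of between $1$ and $p$ words of $m$ bits, of which the last and only the last is all ones.

Marked intervals are disjoint and have length at least $T_1$. They cover a fraction
$$1-(1-2^{-m})^p\ge1-\exp(-p/\sqrt J)$$
of $[H]$, which is at least $\frac12$ for large $J$.

Fix $v\in\{\pm1\}^E$ with zero sum, and give each marked interval $I$ an independent uniform sign $\sigma_I$. Set $c_t=(1+\sigma_Iv)/2$ on the second half of $I$, and $c_t=\frac12\mathbf 1$ at all other positions. Every token scores $k/2$ plus a *gain*. The gain is at most $k/2$ on these second halves and is zero elsewhere.

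Fix $j$. If $|I|>T_j$, the second half of $I$ is a union of blocks, so every block-balanced assignment has total gain zero on $I$. If $|I|\le T_j$, the benchmark can collect the largest possible gain $k|I|/4$. It puts mass $2\rho$ on the disfavored experts in the first half of $I$ and on the favored experts in the second half. Outside such intervals it uses $\rho\mathbf 1$.

Now suppose that $I$ is a suffix of its block. Exact balance determines the router's load vector on the second half of $I$ before $\sigma_I$ is revealed. Its expected gain on $I$ is therefore zero.

A marked interval of length $T_i$ is a suffix of its block for each $j=i,\dots,i+m$, and all these indices lie in $[J]$. Hence
$$\mathbb E\sum_j\mathrm{Gap}_j\ge(m+1)\cdot\tfrac12\cdot\tfrac14\ge\tfrac1{16}\log_2J.$$
Some choice of signs attains this bound. ∎

## D Proofs of the Lower Bounds

**Proof of Proposition 4.** We use a standard martingale construction. Let $M=T/w$ and $a=\lceil\sqrt{2M}\rceil\le2\sqrt M$. Let $S_0=0,S_1,\dots,S_M$ be a simple random walk absorbed at $\pm a$, and fix $v\in\{\pm1\}^E$ with zero sum. In block $j$, the scores are $\frac12+vS_{j-1}/(2a)$ on the first half and $\frac12+vS_j/(2a)$ on the second half.

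The scores form a martingale. A causal balanced router therefore earns
$$\mathbb E\sum_t\langle c_t,z_t\rangle=\mathbb E\Big\langle c_T,\sum_tz_t\Big\rangle=\frac{kT}2.$$
In a block where the walk moves, the benchmark can put mass $2\rho$ on the falling experts in the first half and on the rising experts in the second half. This earns $kw/2+kw/(4a)$. In any other block, the uniform assignment earns $kw/2$.

The probability of absorption by time $M$ is at most $\mathbb ES_M^2/a^2\le\frac12$. The expected shortfall is thus at least $kT/(8a)\ge kT/(16\sqrt M)$. ∎

**Proof of Proposition 5.** Split the experts into $m=E/k$ groups of size $k$. Draw a uniform *shared* group $Y_i$ for each interval $i$, and a uniform *private* group $X_t$ for each token, all independently. A token $t$ in interval $i$ has score $1$ on $X_t\cup Y_i$ and score $0$ elsewhere.

Given the seed and the earlier intervals, the pair $(X_t,Y_i)$ is exchangeable, and $c_t$ is a symmetric function of it. So token $t$ selects the same expected number of experts from each of the two groups. The expected total score is therefore at most twice the expected load on experts that ever belong to a shared group. There are at most $Uk$ such experts, so
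$$\mathbb E\langle c,z\rangle\le2Ukn+2\,\mathbb E\Big\|\sum_tz_t-n\mathbf 1\Big\|_1,\qquad 2Ukn\le\frac{kT}8.$$
In each block of $m$ tokens, the benchmark can match groups to tokens bijectively, giving every private group that occurs to one of its own tokens. Hence
$$\mathbb E\,\mathrm{OPT}_m\ge\big(1-(1-1/m)^m\big)kT\ge0.63\,kT.$$
Since $0.63-\frac18>\frac12$, the claim follows. ∎

**Proof of Proposition 6.** In a bipartite graph with both sides ordered, the lexicographically first maximal matching gives each left vertex in turn its first unmatched neighbor, if it has one. Deciding whether a given edge belongs to this matching is CC-complete (Mayr & Subramanian, 1992; Cook et al., 2014).

Given left vertices $[T]$ and right vertices $[m]$, take $E=m+T$. Token $t$ has score $\eta(1-j/(2m+2))$ for each neighbor $j$, score $\eta/4$ for expert $m+t$, and score $0$ otherwise.

Up to a common shift, each price equals $\eta$ times the expert's load. After this shift, every used expert has a negative adjusted score. By induction, token $t$ selects its first unused neighbor, or expert $m+t$ if there is none. The routing decisions therefore reproduce the matching. ∎
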